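# Projective-Plane Inequalities for the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaparis, Letchford and Mourtos showed that the generalised 2-circulant inequalities define facets of the cut polytope. We extend their theorem from 2-circulants to a large class of Eulerian graphs embedded in the projective plane. If the faces are bounded by circuits, their number $N$ is even, and the dual graph is non-bipartite, then the graph supports a valid inequality with coefficients $\pm1$. Suppose also that the dual has stability number at most $N/2-3$, or that one face has at least nine edges and all others are triangles. We prove that the inequality then defines a facet if and only if the dual is simple and bicritical. This gives exponentially many inequivalent facets, as well as facets that are not simple disjunctive cuts.

**Keywords:** max-cut problem, polyhedral combinatorics, projective plane, perfect matchings

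## 1. Introduction

The *max-cut problem* asks for a bipartition of the nodes of an edge-weighted graph such that the edges between the two parts have the largest possible weight. Cutting-plane methods for it rely on facets of the *cut polytope* $\mathrm{CUT}_n$, the convex hull of the incidence vectors of the cuts of the complete graph [3, 4].

One source of facets is the *2-circulant*, the graph on $\mathbb Z_p$ with edges $\{i,i+1\}$ and $\{i,i+2\}$. Poljak and Turzík [13] obtained a facet from it when $p\equiv1 \pmod 4$. Kaparis, Letchford and Mourtos [8] extended this to every odd $p\ge5$ with their *generalised 2-circulant* (G2C) inequalities. Up to switching and relabelling, their theorem gives one facet for each such $p$.

An odd 2-circulant embeds in the projective plane with $p$ triangular faces and one further face. We show that many other projective graphs yield facets in the same way. To each *admissible* graph (Definition 1) we attach a valid *projective-plane* (PP) inequality. Our main result, Theorem 2, says that this inequality can define a facet of $\mathrm{CUT}_n$ only if the dual graph is simple and bicritical. It also says that this condition is sufficient in each of the following cases:

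- **(A)** every stable set of the dual has at most $|F|/2-3$ nodes, where $F$ is the set of faces;
- **(B)** one face has $p\ge9$ edges, and all other faces are triangles;
- **(C)** the graph is the 2-circulant with $p=5$ or $p=7$, embedded as in Subsection 3.2.

The facet theorem of [8] is the special case of (B) and (C) in which the graph is a 2-circulant, whose dual is an odd wheel. Case (B) gives at least $2^{p-1}/p$ inequivalent facets for odd $p\ge 9$ and $n\ge3p$. Case (A) allows faces of any size, and it gives facets that are not simple disjunctive cuts, whereas all G2C inequalities are. An example on eight nodes shows that sufficiency can fail outside these cases. We do not give a separation algorithm for the new family.

Section 2 recalls earlier work. Section 3 derives the inequalities and proves the main result. Section 4 contains examples and open questions.

We write $K_n=(V_n,E_n)$ for the complete graph, $\delta(S)$ for the cut with shore $S$, and $y(T)$ for $\sum_{e\in T}y_e$. Edge sets are identified with their incidence vectors, and $\triangle$ denotes symmetric difference. A *circuit* is the edge set of a connected 2-regular subgraph. A graph is *bicritical* if deleting any two distinct nodes leaves a graph with a perfect matching. This property can be tested in polynomial time.

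## 2. Literature Review

### 2.1. The cut polytope

The polytope $\mathrm{CUT}_n$ is full-dimensional. Its best-known facets come from the *triangle* inequalities $x_{ij}+x_{ik}+x_{jk}\le2$ and $x_{ij}\le x_{ik}+x_{jk}$ [3]. These imply the *co-circuit* inequalities
$$\sum_{e\in B}(1-x_e)+x(C\setminus B)\ge1\qquad(C\text{ a circuit},\ B\subseteq C,\ |B|\text{ odd}).$$
Conversely, let $E'\subseteq E_n$. Barahona [2] showed that a vector in $[0,1]^{E'}$ satisfying the co-circuit inequalities of all circuits in $E'$ extends to a solution of the triangle inequalities.

### 2.2. Switching and 2-circulants

*Switching* an inequality on $S$ means replacing $x_e$ by $1-x_e$ for all $e\in\delta(S)$. It preserves validity and the property of defining a facet [3]. By [8, Section 3], the G2C inequalities are, up to relabelling, exactly the switchings of
$$\sum_{i\in\mathbb Z_p}(x_{i,i+1}+x_{i,i+2})\le 3(p-1)/2\qquad(p\equiv1 \bmod 4,\ p\ge5),\tag{1}$$
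$$\sum_{i\in\mathbb Z_p}(x_{i,i+2}-x_{i,i+1})\le (p-3)/2\qquad(p\equiv3 \bmod 4,\ p\ge7).\tag{2}$$

### 2.3. Separation

A *simple disjunctive cut* (SDC) is an inequality implied by the triangle inequalities and a single disjunction $(x_e=0)\vee(x_e=1)$. SDCs can be separated in polynomial time [10], and they include all G2C inequalities [8]. Algorithms with running time $O(n^5)$ for related families appear in [7, 8, 11].

### 2.4. Surfaces and matchings

The closest precedent for our viewpoint is due to Fiorini [5]. He associated the Möbius ladder facets of the linear ordering polytope with the projective plane, and used surfaces to generalise them.

Several of our tools are classical. Passing from cuts to matchings through the dual graph goes back to planar max-cut [6]. Our duals are the "locally but not globally bipartite" graphs whose matchings were studied by Kuperberg [9]. Our potentials are height functions in the spirit of Thurston [14]. The blossom and uncrossing arguments are adapted from matching theory [12].

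## 3. Facets from the Projective Plane

We derive the PP inequalities in Subsection 3.1 and compare them with known inequalities in Subsection 3.2. In Subsection 3.3 we describe the cuts that satisfy them at equality. The facet theorem is proved in Subsection 3.4.

### 3.1. Derivation and switching

Let $G=(V,E)$ be a subgraph of $K_n$, embedded in the projective plane so that each face is an open disc bounded by a circuit. Let $F$ be the set of faces. We identify a face with its boundary circuit.

The *dual* $H$ has node set $F$ and edge set $E$, each edge joining the two faces that contain it. Both $G$ and $H$ are connected, and $H$ has no loops. Each face has at least two distinct neighbours in $H$, since two faces with the same boundary would form a sphere.

**Definition 1.** The embedded graph $G$ is *admissible* if all its degrees are even, $|F|$ is even, and $H$ is not bipartite. A *signature* is a set $D\subseteq E$ such that $|D\cap f|$ is odd for every $f\in F$, and $|D|\not\equiv|F|/2 \pmod 2$.

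Throughout this section, $G$ is admissible.

**Lemma 1.** *The edges of $G$ can be oriented so that every face is a directed circuit.*

*Proof.* Lift $G$ to the sphere. The lift is connected and has even degrees, so its faces have a proper black-and-white colouring, unique up to exchanging the colours. The antipodal map must exchange the colours, since $H$ is not bipartite. Orient each lifted edge with black on its left. The antipodal map also exchanges left and right, so it preserves this orientation, which therefore descends to $G$. □

Fix any such orientation. For $w\in\mathbb R^F$, let $\partial w\in\mathbb R^E$ take the value $w_f+w_g$ on each edge between faces $f$ and $g$. For $\pi\in\mathbb R^V$, let $d\pi$ take the value $\pi_u-\pi_v$ on the edge directed from $u$ to $v$. We call the numbers $y(f)$ the *face sums* of $y\in\mathbb R^E$. Note that $\partial w$ is a circulation and that $d\pi$ has zero face sums.

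**Lemma 2.**

(a) *The map $\partial$ is a bijection from $\mathbb R^F$ to the space of circulations.*

(b) *Every vector with zero face sums has the form $d\pi$. If the vector is integral, then $\pi$ can be chosen integral.*

(c) *Every $b\in\mathbb Z^F$ with even sum is the vector of face sums of some $y\in\mathbb Z^E$.*

*Proof.* Since $H$ is connected and non-bipartite, $\partial$ is injective. By Euler's formula, $|F|=|E|-|V|+1$, which is the dimension of the circulation space. This proves (a).

By (a), a vector with zero face sums is orthogonal to all circulations. Defining $\pi$ along a spanning tree then gives (b).

Any two faces $f,g$, possibly equal, are joined in $H$ by walks of both parities. Placing alternating signs along these walks gives face sums $\mathbf 1_f+\mathbf 1_g$ and $\mathbf 1_f-\mathbf 1_g$, where $\mathbf 1_f\in\mathbb Z^F$ is a unit vector. These vectors generate all integral vectors with even sum, which proves (c). □

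**Lemma 3.** *A signature exists. If $D$ is one, then the signatures are exactly the sets $D\triangle X$, where $X$ is a cut of $G$.*

*Proof.* By Lemma 2(c), some integral $y$ has one face sum equal to 3 and all others equal to 1. Then $y(E)=|F|/2+1$, so the edges on which $y$ is odd form a signature.

A cut meets each face in an even number of edges. It also has even size, since all degrees are even. Thus $D\triangle X$ is a signature.

Conversely, let $D'$ be a signature, and put $b_f=(|D'\cap f|-|D\cap f|)/2$. These integers have the even sum $|D'|-|D|$, so they are the face sums of an integral vector $t$. By Lemma 2(b), $D'-D-2t=d\pi$ for some integral $\pi$. Hence $D'\triangle D$ is the cut of $G$ with shore $\{v:\pi_v\text{ odd}\}$. □

The next theorem extends the parity argument of [8, Theorem 1].

**Theorem 1.** *If $G$ is admissible and $D$ is a signature, then the PP inequality*
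$$x(D)-x(E\setminus D)\le|D|-|F|/2-1\tag{3}$$
*is valid for $\mathrm{CUT}_n$.*

*Proof.* Put
$$y_e=1-x_e\quad(e\in D),\qquad y_e=x_e\quad(e\in E\setminus D).\tag{4}$$
Then (3) reads $y(E)\ge|F|/2+1$. If $x$ is a cut, then $y$ is a signature. Its face sums are odd, so $2y(E)=\sum_f y(f)\ge|F|$. Equality is impossible, because $y(E)\not\equiv|F|/2\pmod 2$. □

Switching (3) on $S$ replaces $D$ by $D\triangle(\delta(S)\cap E)$. By Lemma 3, the PP inequalities of $G$ therefore form exactly one switching class. From now on, $x$ and $y$ are related by (4).

### 3.2. Relationship with other inequalities

For odd $p\ge5$, give the 2-circulant the triangular faces $\{i,i+1,i+2\}$ and the face $o$ formed by the edges $\{i,i+2\}$. The four faces at each node fit together in a disc. We obtain a closed surface with Euler characteristic $p-2p+(p+1)=1$, which is the projective plane. The dual is the wheel with hub $o$ and $p$ spokes. It is simple, non-bipartite and bicritical. In particular, the 2-circulant is admissible.

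**Proposition 1.** *The G2C inequalities are exactly the PP inequalities of these embedded 2-circulants.*

*Proof.* We have $|F|/2=(p+1)/2$. If $p\equiv1\pmod 4$, then $D=E$ is a signature and (3) becomes (1). If $p\equiv3\pmod4$, then $D=o$ is a signature and (3) becomes (2). Now apply switching. □

The odd bicycle wheel inequalities of [3] are also PP inequalities. Take adjacent hubs $a,b$ and a rim $1,\dots,q$, with $q$ odd. As faces, take $\{a,b,2\}$, the pentagon $(a,1,2,3,b)$, and all triangles $\{a,i,i+1\}$ and $\{b,i,i+1\}$ other than $\{a,1,2\}$ and $\{b,2,3\}$. The dual has one node of degree 5 and all others of degree 3, so it is not bipartite. With $D=E$, inequality (3) becomes $x(E)\le2q$.

### 3.3. Roots and matchings

A *root* is a cut that satisfies (3) at equality. For $f\in F$, let
$$R_f=\{y\in\mathbb Z_{\ge0}^E:\ y(f)=3,\ \ y(g)=1\text{ for all }g\ne f\}.$$
Every edge lies on a face other than $f$, so the members of $R_f$ are 0-1 vectors. They are signatures of size $|F|/2+1$, and every signature of that size lies in some $R_f$. By Lemma 3, the vectors $y$ that arise from roots are exactly the members of $\bigcup_f R_f$.

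For a directed circuit $C$, let $w^C$ be the unique solution of $\partial w^C=C$. Then
$$y(C)=\sum_{f\in F}w^C_f\,y(f)\qquad(y\in\mathbb R^E).\tag{5}$$
Define
$$\mu(C)=\sum_{f\in F} w^C_f,\qquad \omega_f(C)=\mu(C)+2w_f^C.$$
By (5), every $y\in R_f$ satisfies $y(C)=\omega_f(C)$.

A circuit in the projective plane is either *two-sided*, in which case it bounds a disc, or *one-sided*.

**Lemma 4.** *If the directed circuit $C$ is two-sided, then $w^C$ is $\pm1$ on the faces in its disc and $0$ elsewhere. If $C$ is one-sided, then every entry of $w^C$ is $\pm\frac12$. In both cases $\mu(C)$ is an integer, and $w^C_f\ge0$ whenever $f$ shares an edge with $C$.*

*Proof.* In the first case, orient the disc so that its boundary is $C$. Give each face in it the sign $+1$ or $-1$, according as its direction agrees with that orientation or not. The signed sum of these faces is $C$.

In the second case, cutting along $C$ leaves a disc whose boundary runs twice along $C$. The same construction now gives $2C$.

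The integrality of $\mu(C)$ follows because $|F|$ is even. Finally, $w^C_f+w^C_g=1$ and $w^C_g\le1$ imply $w_f^C\ge0$. □

**Lemma 5.** *Let $T\subseteq E$, and let $b\in\mathbb Z^F$ have even sum. There is an integral vector $y\ge T$ with face sums $b$ if and only if $w^C\cdot b\ge|C\cap T|$ for all directed circuits $C$. In particular, some member of $R_f$ contains $T$ if and only if $\omega_f(C)\ge|C\cap T|$ for all such $C$.*

*Proof.* Necessity follows from (5). For sufficiency, take an integral $y^0$ with face sums $b$. By (5), no directed circuit has negative length under the lengths $y^0-T$. Shortest-path distances give an integral $\pi$ with $y^0-T+d\pi\ge0$. Take $y=y^0+d\pi$. □

**Lemma 6.** *The following are equivalent:*

(a) *$H$ is bicritical;*

(b) *$R_f\ne\emptyset$ for all $f\in F$;*

(c) *every directed circuit $C$ has $\mu(C)\ge1$, and $\mu(C)\ge2$ if $C$ is two-sided and not a face.*

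*Proof.* (a)⇒(b). Choose edges of $H$ from $f$ to distinct faces $g$ and $h$. Adding them to a perfect matching of $H-g-h$ gives a member of $R_f$.

(b)⇒(c). We have $\mu(C)\ge-2w^C_f$ for all $f$. A face has $\mu=1$. If $C$ is one-sided, take an edge outside $C$. Its two faces have opposite entries in $w^C$, so one entry is $-\frac12$. If $C$ is two-sided and not a face, an edge inside its disc gives an entry $-1$ in the same way.

(c)⇒(a). Let $g\ne h$ and $b=\mathbf 1-\mathbf 1_g-\mathbf 1_h$. By (c) and Lemma 4, $w^C\cdot b=\mu(C)-w^C_g-w^C_h\ge0$ for all $C$. Lemma 5 gives a perfect matching of $H-g-h$. □

We also need the following form of the clique-sum argument of Barahona [1].

**Lemma 7.** *If $G-W$ is disconnected for some $W\subseteq V$ with $|W|\le3$, then (3) does not define a facet.*

*Proof.* Let $V'$ be a component of $G-W$, and let $L(x)$ be the sum of the terms on the left of (3) whose edges meet $V'$. The maximum of $L$ over all placements of the nodes of $V'$ depends only on the cut induced on $W$. The cuts on $W$ are affinely independent, so this maximum is an affine function $m(x)$ of the variables inside $W$.

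Every root satisfies $L(x)=m(x)$, since otherwise we could rearrange $V'$ and violate (3). This equation involves the edges at $V'$, but no edge at another component. It is therefore independent of the equation given by (3). □

### 3.4. Facet proof

Recall cases (A), (B) and (C) from Section 1. In cases (B) and (C), let $o$ be the face with $p$ edges.

If $C$ is a one-sided directed circuit, the faces with $w_f^C=-\frac12$ form a stable set of $H$ of size $|F|/2-\mu(C)$. Hence, in case (A),
$$\mu(C)\ge3\quad\text{for every one-sided directed circuit }C.\tag{6}$$

Let $U\subseteq V$ consist of one node or of two non-adjacent nodes. We say that $U$ is *free at $f$* if some $y\in R_f$ contains all edges entering $U$. In that case, let $u\in U$, and replace the edges entering $u$ by those leaving $u$. The face sums do not change, so the result is again in $R_f$. In terms of cuts, we have moved $u$ to the other shore. Thus the nodes of $U$ can be moved independently without leaving $R_f$.

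**Lemma 8.** *Suppose that $H$ is bicritical.*

(a) *In cases (B) and (C), every node and every non-adjacent pair is free at $o$.*

(b) *In case (A), let $U$ be a single node or a pair of nodes on no common face. Then $U$ is free at some face that contains no node of $U$.*

*Proof.* Let $T$ be the set of edges entering $U$. For a directed circuit $C$, the number of nodes of $U$ on $C$ is $|C\cap T|$.

(a) We check that $\omega_o(C)\ge|C\cap T|$ and apply Lemma 5. If $w^C_o>0$, then $\omega_o(C)\ge2$ by Lemma 6. So suppose that $w_o^C\le0$. Taking $y=\mathbf 1$ in (5) gives $|C|=3\mu(C)+(p-3)w^C_o$, that is,
$$3\,\omega_o(C)=|C|-(p-9)\,w^C_o.$$
If $p\ge9$ or $w_o^C=0$, the integer $\omega_o(C)$ is at least $|C|/3$. It is therefore at least 2 unless $C$ is a triangle. A triangle has $\omega_o(C)\ge1$ and contains at most one node of $U$.

This leaves case (C) with $w^C_o<0$. By Lemma 4, $C$ has no edge of $o$, so it consists of the edges $\{i,i+1\}$. Then $w^C$ is $\frac12$ on the triangles and $-\frac12$ on $o$, and $\omega_o(C)=(p-3)/2$. This suffices for $p=7$. It also suffices for $p=5$, where $G$ is complete and $|U|=1$.

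(b) Let $H_U$ be the subgraph of $H$ induced by the faces that avoid $U$. The incidence vector $b$ of these faces satisfies $b_f=1-|f\cap T|$, and has even sum. By Lemma 6 and (6), every directed circuit satisfies
$$r(C):=w^C\cdot b=\mu(C)-|C\cap T|\ge0.$$
By Lemma 5, $H_U$ has a perfect matching $M$, and $|M\cap C|=r(C)$ by (5).

Let $K\subseteq E$ be the set of edges that lie in no perfect matching of $H_U$. Lemma 5, applied to single edges, shows that $K$ is the union of the directed circuits with $r(C)=0$. Every directed circuit $C\subseteq K$ has $r(C)=|M\cap C|=0$, and hence $\mu(C)\le2$. By (6), it is two-sided, so $w^C$ is integral.

We claim that $H-K$ is not bipartite. Otherwise, let $w$ equal $\frac12$ on one colour class and $-\frac12$ on the other. Then $\partial w$ is an integral circulation supported on $K$. After adding enough directed circuits of $K$, it becomes non-negative and splits into directed circuits of $K$. Since $\partial$ is injective, $w$ is an integer combination of integral vectors. This contradiction proves the claim.

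Let $\bar f$ denote the mate of $f$ in $M$. Write $f\sim g$ if each of $f,g$ can be reached from the other by an even $M$-alternating walk in $H_U$ that is empty or starts outside $M$. This is an equivalence relation. Every edge $fg$ of $H-K$ lies in $M$ or on an $M$-alternating circuit, so $f\sim\bar g$. Along an odd circuit $f_1,\dots,f_{2k+1}$ of $H-K$ we obtain
$$f_1\sim\bar f_2\sim f_3\sim\dots\sim f_{2k+1}\sim\bar f_1.$$
Deleting the last edge of a walk from $f_1$ to $\bar f_1$ leaves a closed alternating walk whose first and last edges are outside $M$.

Take a shortest closed walk $g_0,\dots,g_m=g_0$ of this kind in $H_U$. Suppose that $g_i=g_j$ with $i<j$ and $(i,j)\ne(0,m)$.

- If $j-i$ is even, we can delete the part between $g_i$ and $g_j$.
- If $j-i$ is odd and $i$ is even, we can keep only that part.
- If $j-i$ and $i$ are both odd, then $g_{i+1}=g_{j-1}=\bar g_i$, and we can keep only $g_{i+1},\dots,g_{j-1}$.

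Each case gives a shorter walk of the same kind. Hence the walk is a circuit $Z$. The set $(M\triangle Z)\cup T$ belongs to $R_{g_0}$, so $U$ is free at $g_0$. □

In case (A), pairs of nodes on a common face need a different argument. Call a triple of edges of $f$ *realisable* if it is contained in a member of $R_f$.

**Lemma 9.** *Suppose that (A) holds and that $H$ is simple and bicritical. If a triple $\{a,b,c\}\subseteq f$ is not realisable, then there is a fourth edge $e\in f$ such that $\{a,b,e\}$, $\{a,c,e\}$ and $\{b,c,e\}$ are all realisable.*

*Proof.* Since $H$ is simple, the proof of (a)⇒(b) in Lemma 6 shows that any two edges of $f$ lie in a realisable triple.

By Lemma 5, a non-realisable triple must therefore be contained in a directed circuit $C$ with $\omega_f(C)=2$. Lemma 4 gives $w_f^C\ge0$. The value $1$ is excluded by Lemma 6, and the value $\frac12$ by (6). So $w^C_f=0$, $\mu(C)=2$ and $w^C\in\{0,\pm1\}^F$.

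Choose $e$ so that $\{a,b,e\}$ is realisable, and suppose that $\{a,c,e\}$ is not. Take circuits $C\supseteq\{a,b,c\}$ and $C'\supseteq\{a,c,e\}$ as above. Put
$$w=w^C+w^{C'},\qquad s=\operatorname{sign}(w),\qquad t=w-s.$$
Each of $s,t$ is obtained by applying an odd non-decreasing function to the entries of the integral vector $w$. Since $\partial w=C+C'\ge0$, it follows that $\partial s\ge0$ and $\partial t\ge0$.

We have $w_f=s_f=t_f=0$. Hence $w\ge1$ on the faces across $a,b,e$ from $f$, and $w=2$ on those across $a,c$. Thus $\partial s=1$ on $a,b,e$, and $\partial t=1$ on $a,c$.

Every $y\in R_f$ satisfies $y\cdot\partial s=\sum_g s_g$ and $y\cdot\partial t=\sum_g t_g$. A member containing $a,b,e$ shows that $\sum_g s_g\ge3$. A member containing $a,c$ shows that $\sum_g t_g\ge2$. This contradicts $\sum_g w_g=4$.

So $\{a,c,e\}$ is realisable. By symmetry, so is $\{b,c,e\}$. □

**Theorem 2.** *Let $G\subseteq K_n$ be admissible. If the PP inequality (3) defines a facet of $\mathrm{CUT}_n$, then $H$ is simple and bicritical. The converse holds in each of the cases (A), (B) and (C).*

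*Proof.* **Necessity.** If $H$ is not bicritical, then some $R_f$ is empty. All roots then satisfy $y(f)=1$, which is independent of $y(E)=|F|/2+1$.

If $e$ and $e'$ are parallel in $H$, then the difference of their unit vectors has zero face sums. By Lemma 2(b), $G-e-e'$ is disconnected. Since $|F|\ge3$ forces $|V|\ge4$, some set of at most two nodes separates $G$. Now Lemma 7 applies.

**Sufficiency.** Let $\varphi(x)=a^Tx-a_0$ vanish on all roots. We show that $\varphi$ is a multiple of $y(E)-|F|/2-1$.

*Step 1: pairs that can be moved.* We use the standard observation of [3, Lemma 2.5]. If the cuts with shores $S$, $S\triangle\{u\}$, $S\triangle\{v\}$ and $S\triangle\{u,v\}$ are all roots, then $a_{uv}=0$. Indeed, the first and last values of $\varphi$, minus the other two, sum to $\pm2a_{uv}$.

Nodes outside $V$ can be moved in every root. By Lemma 8, therefore, $a_{uv}=0$ whenever $u\notin V$ or $v\notin V$. The same lemma gives $a_{uv}=0$ for every non-adjacent pair in $V$, except possibly for pairs on a common face in case (A).

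*Step 2: rewriting $\varphi$.* Number the edges of each face $1,\dots,k$ in cyclic order, where $k$ is its length. Assign each remaining non-adjacent pair $\{u,v\}$ to one face $f$ containing it. Then $u$ and $v$ are the ends of a path whose edges form an interval $I\subseteq\{1,\dots,k-1\}$ with $2\le|I|\le k-2$.

For every cut, $x_{uv}\equiv y(I)+|D\cap I|\pmod 2$. So the parity of $y(I)$ is either always $x_{uv}$ or always $1-x_{uv}$. On cuts, therefore,
$$\psi_{f,I}=\lfloor y(I)/2\rfloor$$
is an affine function of $x_{uv}$ and the variables of $f$, with a non-zero coefficient on $x_{uv}$. We can thus write
$$\varphi=\alpha^Ty-\beta+\sum_{f,I}c_{f,I}\,\psi_{f,I}.$$
The sum is empty in cases (B) and (C). Note that $\psi_{f,I}$ vanishes on $R_g$ for $g\ne f$.

*Step 3: $\alpha$ is a circulation.* Let $u\in V$, and move $u$ in a root supplied by Lemma 8. No $\psi_{f,I}$ changes, because in case (A) the face with sum 3 avoids $u$. Hence $\alpha$ has the same total on the edges entering $u$ as on those leaving $u$.

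By Lemma 2(a), $\alpha=\partial w$ for some $w$. It follows that $\alpha^Ty=\sum_g w_g+2w_f$ for all $y\in R_f$.

*Step 4: all $c_{f,I}$ vanish.* Only case (A) needs attention. Fix a face $f$ with $k\ge4$ edges. For $i<j<l$, let $\Psi(i,j,l)$ be the sum of the $c_{f,I}$ over the intervals $I$ that contain at least two of $i,j,l$. By Step 3, $\Psi$ has the same value $\gamma$ on all realisable triples.

Let $q(i,j)$ be the sum of the $c_{f,I}$ with $i,j\in I$. Since each $I$ is an interval,
$$\Psi(i,j,l)=q(i,j)+q(j,l)-q(i,l).$$
Consequently, for $i<j<l<m$,
$$\Psi(j,l,m)-\Psi(i,l,m)+\Psi(i,j,m)-\Psi(i,j,l)=0.$$
If three of these four values equal $\gamma$, then so does the fourth. By Lemma 9, $\Psi=\gamma$ on all triples.

No interval contains $k$, so $q(i,j)=\Psi(i,j,k)=\gamma$ for all $i<j<k$. No interval contains both $1$ and $k-1$, so $\gamma=0$. If some $c_{f,I}$ were non-zero, a maximal such interval, with ends $i$ and $j$, would give $q(i,j)=c_{f,I}\ne0$. This is a contradiction.

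*Step 5: conclusion.* Every $R_f$ is non-empty, so $\sum_g w_g+2w_f=\beta$ for all $f$. Hence $w$ is constant, and so is $\alpha$. Thus $\varphi$ is a multiple of $y(E)-|F|/2-1$. □

By Proposition 1, Theorem 2 contains the facet theorem of [8].

## 4. Examples and Consequences

### 4.1. Exponentially many facets

**Proposition 2.** *For odd $p\ge9$ and $n\ge3p$, case (B) yields at least $2^{p-1}/p$ facets of $\mathrm{CUT}_n$, no two of which are equivalent under switching and relabelling.*

*Proof.* Let $G$ be admissible with bicritical dual, and let the edge $st$ lie on triangular faces $f=sta$ and $g=stb$. To *expand* $st$, replace it by a path of three edges, and join both new nodes to $a$ and $b$.

In $H$, this replaces $f$ and $g$ by paths $f_1f_2f_3$ and $g_1g_2g_3$, joined by the three edges $f_ig_i$. The other two edges at $f$ are now attached to $f_1$ and $f_3$, and likewise for $g$. Degrees in $G$ remain even, and $|F|$ grows by 4. A bipartition of the new dual would give one of the old dual. So the new graph is admissible.

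We check condition (b) of Lemma 6. Take a member of $R_h$ with $h\ne f,g$. If it uses $fg$, replace that edge by the three edges $f_ig_i$. Otherwise, add one suitable edge from each of the two paths. This gives a member of the new $R_h$.

Next, take a member of $R_f$, and replace $fg$ by one of
$$\{f_1f_2,\,f_1g_1,\,g_2g_3\},\qquad\{f_3f_2,\,f_3g_3,\,g_1g_2\},\qquad\{g_2g_1,\,g_2f_2,\,g_2g_3\}.$$
This gives members of $R_{f_1}$, $R_{f_3}$ and $R_{g_2}$. The other three new faces are symmetric. So the new dual is bicritical.

In case (B), a bicritical dual is also simple. Otherwise some triangular face would have only two neighbours, and deleting them would isolate it.

Now start from the 2-circulant and expand, one at a time, the edges in any subset $X$ of the $p$ edges $\{i,i+1\}$. By Theorem 2, the resulting graph $G_X$ yields a facet. It has at most $3p$ nodes.

In the 2-circulant, every triangle is a face. Expansion preserves this property: $a$ and $b$ cannot be adjacent, since four faces on $s,t,a,b$ would form a sphere. Hence $o$ consists of the edges of $G_X$ that lie in exactly one triangle.

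An isomorphism from $G_X$ to $G_{X'}$ therefore restricts to one of the $2p$ symmetries $i\mapsto\pm i+c$ of $o$. It maps $X$ to $X'$, since these sets record which pairs $\{i,i+1\}$ are non-adjacent. So there are at least $2^p/(2p)$ non-isomorphic support graphs. Switching does not change the support. □

### 4.2. Facets that are not simple disjunctive cuts

**Proposition 3.** *Let $G$ be a 3-colourable triangulation of the projective plane in which every one-sided circuit has at least seven edges. Then $G$ is admissible, and (3) defines a facet if and only if every triangle of $G$ is a face. Moreover, (3) is not an SDC.*

*Proof.* The neighbours of each node alternate between two colours, so all degrees are even. Also, $|F|$ is even because $3|F|=2|E|$. Colour the nodes with $\mathbb Z_3$, and direct the edges from colour $i$ to colour $i+1$. Every triangle is then directed. If $H$ were bipartite, reversing the faces in one class would orient the projective plane. So $G$ is admissible.

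Let $Y$ be a stable set of $H$, and let $w$ equal $-\frac12$ on $Y$ and $\frac12$ elsewhere. Then $\partial w$ is a 0-1 circulation with $3(|F|/2-|Y|)$ edges. It splits into directed circuits. One of them is one-sided, since $w$ is not integral. Hence $3(|F|/2-|Y|)\ge7$, and (A) holds.

The dual is simple, since two distinct triangles share at most one edge. By (5), $\mu(C)=|C|/3$. The facet criterion now follows from Lemma 6 and Theorem 2.

For the last claim, fix $uv\in E_n$. We construct $x$ on $E\cup\{uv\}$ such that $x_{uv}\in\{0,1\}$, all face sums of $y$ equal 1, and all co-circuit inequalities hold. This point violates (3), and by Subsection 2.1 it extends to a solution of the triangle inequalities. Note that the co-circuit inequalities hold on any circuit that has three edges with values in $\{\frac13,\frac23\}$.

If $G$ has no $u$–$v$ path with at most two edges, take $y=\frac13\mathbf 1$ and $x_{uv}=0$.

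Otherwise, let $P$ be a shortest $u$–$v$ path. Take $y=\frac13\mathbf 1+d\pi$, where $\pi$ is $\pm\frac13$ at $u$, and also at $v$ if $|P|=2$, and is zero elsewhere. Choose the signs so that $y$ vanishes on $P$. Then $y\in\{0,\frac13,\frac23\}^E$. If $uv\notin E$, set $x_{uv}=x(P)\bmod 2$.

By Lemma 2, $y=y^0+d\rho$ for some $\rho$ and some integral $y^0$ with unit face sums. Thus $y$ is the average of the non-negative integral vectors $y^0+d\lfloor\rho+\theta\mathbf 1\rfloor$ over $\theta\in[0,1)$. All of them vanish on $P$. Keeping $x_{uv}$ fixed, we have expressed $x$ as an average of 0-1 vectors that agree with $x$ on $P$. Each of these has an even sum on every face, and hence on every two-sided circuit.

Let $Z$ be a circuit in $E\cup\{uv\}$. Put $Z'=Z$ if $Z\subseteq E$, and $Z'=(Z\setminus\{uv\})\triangle P$ otherwise. If $Z'$ is a disjoint union of two-sided circuits, then each of our 0-1 vectors has an even sum on $Z$. So $x$ satisfies the co-circuit inequalities of $Z$. If not, then $|Z'|\ge7$. In that case, at least three edges of $Z$ avoid both $u$ and $v$, and they have $y_e=\frac13$. □

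Such facets are easy to obtain. Take any triangulation of the projective plane and subdivide it barycentrically sufficiently often. The result is 3-colourable, all its triangles are faces, and all its one-sided circuits are long. Since the resulting inequality defines a facet and is not an SDC, it is not implied by any collection of SDCs.

### 4.3. Limits of the characterisation

The converse in Theorem 2 fails for some admissible graphs. Take the nodes $u,v,c,d,r,1,2,3$ and the twelve faces
$$urd,\ \ u1cd,\ \ u12,\ \ u32,\ \ u3c,\ \ urc,\qquad vrd,\ \ v3cd,\ \ v32,\ \ v12,\ \ v1c,\ \ vrc.$$
These form a projective plane with 19 edges and even degrees. The dual is simple. After deleting the edge dual to $cd$, it consists of two hexagons joined by a perfect matching.

This cubic graph contains the 5-circuit $urd,\ u1cd,\ v1c,\ vrc,\ vrd$. Its only non-empty cuts with at most three edges are those around single nodes. Hence a non-empty node set $X$ whose deletion left at least $|X|$ odd components would be one side of a bipartition. No such set exists, so Tutte's theorem shows that the graph is bicritical.

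Thus $G$ is admissible, and $H$ is simple and bicritical. However, $\{u,v,c\}$ separates $G$, so Lemma 7 shows that (3) does not define a facet.

A bicritical dual has stability number at most $|F|/2-1$. The graphs left undecided by Theorem 2 therefore all have duals with stability number $|F|/2-1$ or $|F|/2-2$. It would be interesting to classify them. We also leave open the complexity of separating the PP inequalities. By Proposition 3, separation over SDCs does not suffice for this.

## References

[1] F. Barahona (1983) The max-cut problem on graphs not contractible to $K_5$. *Oper. Res. Lett.*, 2, 107–111.

[2] F. Barahona (1993) On cuts and matchings in planar graphs. *Math. Program.*, 60, 53–68.

[3] F. Barahona & A.R. Mahjoub (1986) On the cut polytope. *Math. Program.*, 36, 157–173.

[4] M.M. Deza & M. Laurent (1997) *Geometry of Cuts and Metrics*. Berlin: Springer.

[5] S. Fiorini (2006) $\{0,\frac12\}$-cuts and the linear ordering problem: surfaces that define facets. *SIAM J. Discr. Math.*, 20, 893–912.

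[6] F. Hadlock (1975) Finding a maximum cut of a planar graph in polynomial time. *SIAM J. Comput.*, 4, 221–225.

[7] K. Kaparis & A.N. Letchford (2018) A note on the 2-circulant inequalities for the max-cut problem. *Oper. Res. Lett.*, 46, 443–447.

[8] K. Kaparis, A.N. Letchford & I. Mourtos (2022) Generalised 2-circulant inequalities for the max-cut problem. *Oper. Res. Lett.*, 50.

[9] G. Kuperberg (1998) An exploration of the permanent-determinant method. *Electron. J. Combin.*, 5, R46.

[10] A.N. Letchford (2001) On disjunctive cuts for combinatorial optimization. *J. Combin. Optim.*, 5, 299–315.

[11] A.N. Letchford & M.M. Sørensen (2014) A new separation algorithm for the Boolean quadric and cut polytopes. *Discr. Optim.*, 14, 61–71.

[12] L. Lovász & M.D. Plummer (1986) *Matching Theory*. Amsterdam: North-Holland.

[13] S. Poljak & D. Turzík (1992) Max-cut in circulant graphs. *Discr. Math.*, 108, 379–392.

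[14] W.P. Thurston (1990) Conway's tiling groups. *Amer. Math. Monthly*, 97, 757–773.
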